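# Exact Soundness and Convergence Criteria for Inference Metaprograms with Trace-Dependent Control Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference metaprogram builds a sampler from black-box MCMC kernels that solve subproblems of a probabilistic program. Existing correctness results give sufficient conditions and restrict how control flow may depend on the trace. We study metaprograms that branch and loop freely on a discrete observation of the trace, and ask which are correct for every posterior.

We prove that a metaprogram that halts almost surely and never undoes a move preserves every posterior if and only if another metaprogram can retrace its runs backwards. We then consider reversible black boxes that are lazy or positive semidefinite and that jointly connect the space. For these, models with two traces determine whether a posterior-preserving metaprogram always converges from absolutely continuous initial distributions.

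For explicitly given finite-state metaprograms that never undo a move, this convergence guarantee, including termination, is decidable in polynomial time. With accept/reject blocks nested to a fixed depth, it is decidable in randomized polynomial time for metaprograms that halt almost surely. Every finite-state metaprogram that violates our criterion fails on a probabilistic program with polynomially many traces.

## 1 Introduction

A probabilistic program specifies a posterior distribution over its execution traces. Systems with programmable inference [5, 15] let the user write a second program, the *inference metaprogram*, which selects subproblems of the current trace and passes them to black-box Markov chain Monte Carlo (MCMC) kernels. The metaprogram is ordinary code. It can inspect the trace, branch, loop, and undo moves. Any of these can change the distribution being sampled, even when every black box is correct.

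### 1.1 Control Flow and Convergence

Handa, Mansinghka, and Rinard [10] asked when a metaprogram inherits convergence from its black boxes. They treat metaprograms that choose among subproblem selection strategies with fixed probabilities, and they identify two conditions. Each strategy should be *reversible*, so that it partitions the traces into classes. Together, the strategies should *connect* the space. Later type systems allow sequencing, and conditionals whose guard cannot be changed by the guarded kernel [14].

These conditions leave simple programs unresolved. Suppose that a metaprogram has one black box $K$ and tests one bit of the trace:

> $M_k$: Call $K$. If the bit did not change, halt. Otherwise keep calling $K$ until the bit has changed $k$ times in all.

We will see that every $M_k$ preserves the posterior, and that $M_k$ has our convergence guarantee exactly when $k$ is odd. The similar loop "call $K$ until the bit changes" is biased. To settle such cases one must reason about runs of unbounded length, over all posteriors and all black boxes at once.

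### 1.2 Our Result

We give necessary and sufficient conditions, valid on discrete and continuous trace spaces, and algorithms that check them. Throughout, the metaprogram learns about the trace only through an observation with countably many values, and it must work for every posterior.

- **Reversal.** A metaprogram that halts almost surely and never undoes a move preserves every posterior exactly when it has a *reversal*. This is a metaprogram that performs the same runs backwards with the same probabilities (Theorem 1). Memory and running time are unrestricted, and the black boxes need only be invariant. For a single call, the condition reduces to the reversibility of [10].

- **Crossing.** Suppose that the black boxes are reversible, are lazy or positive semidefinite, and connect the space. A posterior-preserving metaprogram always converges from absolutely continuous starts exactly when it can move between the two traces of certain two-trace models (Theorem 2).

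- **Decidability.** For finite-state metaprograms that never undo a move, this convergence guarantee is decidable in time polynomial in the transition table (Theorem 4). If accept/reject blocks may be nested to a fixed depth, there is a randomized polynomial-time algorithm, which certifies convergence in every such model where the metaprogram halts almost surely. Both criteria are complete: a metaprogram that violates them fails on a model of polynomial size. Removing the randomness from the soundness test would derandomize identity testing for algebraic branching programs (Theorem 5).

The necessity proofs rest on one observation. If posterior weights grow rapidly along the edges of an acyclic graph, then reversible kernels can imitate arbitrary dynamics on that graph. Correctness for all posteriors therefore implies identities in which the posterior no longer appears. For finite-state metaprograms these identities live in a space of polynomial dimension.

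## 2 Language and Execution Model

**Interfaces.** An *interface* is a countable set $O$ of observations with equivalence relations $\sim_1,\dots,\sim_m$, one for each subproblem. The observation of a trace collects the results of all tests that the metaprogram may apply. On a countable trace space it may be the entire trace. The relation $o\sim_i o'$ means that subproblem $i$ is allowed to change $o$ into $o'$. We fix an interface.

**Definition 1 (System, Model).** A *system* consists of a standard Borel space $X$ of traces, a measurable map $\mathrm{obs}:X\to O$, and Markov kernels $K_1,\dots,K_m$. Each $K_i(x,\cdot)$ is concentrated on $\{y:\mathrm{obs}(y)\sim_i\mathrm{obs}(x)\}$. A *model* is a system with a probability measure $\pi$ such that $\pi K_i=\pi$ for all $i$. Its *edge measures* are $\lambda_i(dx,dy)=\pi(dx)K_i(x,dy)$.

**Definition 2 (Reversible, Regular, Connected).** A model is:

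1. *reversible* if every $\lambda_i$ is symmetric;
2. *regular* if it is reversible and each $K_i$ is either lazy, meaning $K_i(x,\{x\})>0$ almost everywhere, or positive semidefinite on $L^2(\pi)$;
3. *connected* if $\pi(B)\in\{0,1\}$ whenever $1_B(x)=1_B(y)$ holds $\lambda_i$-almost everywhere for all $i$.

Gibbs updates are positive semidefinite, and any Metropolis–Hastings kernel becomes lazy when mixed with the identity. If each black box converges on its own subproblem, connectedness is a property of the subproblems alone. It is the trivial-intersection condition of [3], and it plays the role of connectivity in [10].

**Test models.** A *test model* is a finite connected regular model in which every trace has positive probability. Every test model comes from a probabilistic program. The program samples $x\sim\pi$ and then, for each $i$, samples $y_i$ from the point mass at the communicating class of $x$ under $K_i$. Subproblem $i$ contains all choices except $y_i$. On each instance of this subproblem, $K_i$ is an irreducible aperiodic Metropolis–Hastings kernel, with itself as proposal.

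**Metaprograms.** A metaprogram $M$ holds a current trace and an initially empty stack of saved traces. It chooses each instruction using its own randomness, its past instructions, and the observations seen so far.

| Instruction | Effect |
|---|---|
| `call i` | Replace the current trace $x$ by a sample from $K_i(x,\cdot)$. |
| `save` | Push a copy of the current trace. |
| `commit` | Pop a saved trace and discard it. |
| `restore` | Pop a saved trace and make it current. |
| `skip` | Do nothing. |
| `halt` | Return the current trace. The stack must be empty. |

We call $M$ *in-place* if it never uses the stack. We write $P(x,B)$ for the probability that $M$, on input $x$, halts with output in $B$. In a model, $M$ *halts almost surely* if $\pi P(X)=1$.

**Definition 3 (Sound, Convergent).** $M$ is *sound* if $\pi P\le\pi$ in every reversible model. It *converges in a model* if $\|\mu P^n-\pi\|_{TV}\to0$ for every probability measure $\mu\ll\pi$. It is *convergent* if it converges in every connected regular model.

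Soundness is partial correctness: it gives $\pi P=\pi$ in every reversible model where $M$ halts almost surely. Convergence in a model implies $\pi P=\pi$ there, and hence almost sure halting.

The initial distributions $\mu\ll\pi$ include the prior conditioned on positive likelihood. On a countable space they include every trace of positive posterior probability. Some such restriction is needed in general. Two lazy reflections of the circle whose product is an irrational rotation form a connected regular model, but they keep each trace within a countable set.

**Example 1 (Metropolis correction).** On observation $o$, choose $i$ with probability $\alpha_i(o)$. Save, call $i$, and observe $o'$. Commit with probability $\min(1,\alpha_i(o')/\alpha_i(o))$, and otherwise restore. This metaprogram is sound because the measure $\min(\alpha_i(o),\alpha_i(o'))\lambda_i(dx,dy)$ of accepted moves is symmetric.

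## 3 Reversible Metaprograms

In this section $M$ is in-place. A *history* is a word $w=o_0i_1o_1\cdots i_no_n$ with $o_{k-1}\sim_{i_k}o_k$. We write $|w|=n$, and $\bar w$ for $w$ read backwards. Let $p_M(w)$ be the probability that $M$, when shown $o_0,\dots,o_n$ in turn, calls exactly $i_1,\dots,i_n$ and then halts. This number does not depend on a model.

**Definition 4 (Reversal).** A *reversal* of $M$ is an in-place metaprogram $M^\dagger$ such that $p_{M^\dagger}(\bar w)=p_M(w)$ for every history $w$.

The definition is restrictive because $M^\dagger$ must choose each call before it sees the result of that call.

A *backward tree* at $w$ is a finite set of histories built from $\{w\}$ by repeatedly adding a history $o\,i\,u$, where $u$ is already present. At most one history may be added for each pair $(u,i)$. Define
$$s(w)=\sup\Big\{\sum_{u\in\mathcal T}p_M(u):\mathcal T\text{ is a backward tree at }w\Big\}.$$

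**Theorem 1.** For an in-place metaprogram $M$, the following are equivalent.

1. $M$ has a reversal.
2. $\pi P\le\pi$ in every model, reversible or not.
3. $M$ is sound.
4. $\pi P\le\pi$ in every test model.
5. $s(o)\le1$ for every $o\in O$.

The proof is in Appendix A.1.

**Corollary 1.** Suppose that on observation $o$, $M$ calls $i$ with probability $\alpha_i(o)$ and then halts, where $\sum_i\alpha_i(o)=1$. Then $M$ is sound if and only if each $\alpha_i$ is constant on the classes of $\sim_i$.

*Proof.* Here $s(o)=\sum_i\sup_{o'\sim_i o}\alpha_i(o')$. This is at most $1$ exactly when every supremum equals $\alpha_i(o)$. ∎

For deterministic selection, Corollary 1 requires every trace reachable within the selected subproblem to select that subproblem again. This is the reversibility condition of [10].

**Example 2 (Loops).** Let $\sigma:O\to\{1,\dots,m\}$ be any selection rule. Set $i=\sigma(o)$ and repeat `call i` until $\sigma$ again returns $i$. The set of halting histories is closed under $w\mapsto\bar w$, so this loop is its own reversal. It halts almost surely by Poincaré recurrence. Thus any selection rule can be made posterior-preserving without rejections.

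Each $M_k$ from Section 1.1 is also its own reversal. The loop "call until the bit changes" is unsound, because the histories $0\,i\,1$ and $0\,i\,0\,i\,1$ lie in one backward tree and each has weight $1$.

## 4 Convergence of Crossing Metaprograms

We now allow the stack. For $a\sim_i a'$, possibly with $a=a'$, let $T(i,a,a')$ be the following test model. It has two equally likely traces $t_0,t_1$, with observations $a,a'$. The kernel $K_i$ picks one of the two uniformly, and every other kernel is the identity.

**Definition 5 (Crossing).** $M$ *crosses* if $P(t_0,\{t_1\})>0$ in every $T(i,a,a')$.

A crossing run may move between $t_0$ and $t_1$ many times. On a continuous space such exact returns can have probability zero. The next lemma shows that they can nevertheless be cancelled.

For uniformly bounded sequences of functions, write $f_n\approx g_n$ if $f_n-g_n\to0$ in measure. This is equivalent to convergence in $L^2$. It is preserved on passing to an absolutely continuous finite measure.

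**Lemma 1.** Suppose that $M$ crosses, and consider a regular model with $\pi P=\pi$. Let $X_{\rm in}\sim\pi$ and $X_{\rm out}$ be the input and output of a run. If $f_n(X_{\rm in})\approx g_n(X_{\rm out})$, then:

1. $f_n\approx g_n$ under $\pi$;
2. $f_n(x)\approx g_n(y)$ under $\lambda_i(dx,dy)$, for every $i$.

The proof is in Appendix A.2.

**Theorem 2.** If $M$ crosses, then it converges in every connected regular model in which $\pi P=\pi$. If $M$ does not cross, then it fails to converge in a test model with two traces.

*Proof.* If $P(t_0,\{t_1\})=0$, the chain started at $t_0$ never reaches $t_1$. This proves the second claim.

For the first, let $P^*$ be the adjoint of $P$, so that $P^*g(X_{\rm out})=\mathbb E[g(X_{\rm in})\mid X_{\rm out}]$. Then
$$\mathbb E\big(g(X_{\rm in})-P^*g(X_{\rm out})\big)^2=\|g\|_2^2-\|P^*g\|_2^2.\tag{1}$$
Let $u$ be bounded and put $f_n=P^{*n}u$. The norms $\|f_n\|_2$ are nonincreasing, so (1) gives $f_n(X_{\rm in})\approx f_{n+1}(X_{\rm out})$. By Lemma 1(1),
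$$\|P^{*n}(\mathrm{Id}-P^*)u\|_2\to0.\tag{2}$$

If $P^*g=g$, then $g(X_{\rm in})=g(X_{\rm out})$ almost surely by (1). Apply Lemma 1(2) to the constant sequence $1_{\{g>r\}}$, for each real $r$. Connectedness shows that $g$ is constant.

A Hilbert space contraction and its adjoint have the same fixed vectors. Hence the functions $(\mathrm{Id}-P^*)u$ are dense among the mean-zero functions in $L^2(\pi)$. By (2), $P^{*n}g\to\int g\,d\pi$ for all $g\in L^2$. By approximation the same holds in $L^1$. Take $g=d\mu/d\pi$. ∎

**Corollary 2.** An in-place metaprogram is convergent if and only if it has a reversal, crosses, and halts almost surely in every connected regular model.

*Proof.* Combine Theorems 1 and 2. ∎

**Example 3.** $M_k$ crosses exactly when $k$ is odd. Theorem 2 needs reversible black boxes. For a lazy one-step rotation of a cycle of six traces with alternating bits, $M_3$ moves only by $0$ or $3$ positions.

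## 5 Finite-State Metaprograms

### 5.1 Preliminaries

**Machines.** Let $O$ be finite. A *machine* is a metaprogram with finitely many control states. It draws its next instruction and next control state, with rational probabilities, from a table indexed by the current control state and observation. Each control state has a fixed stack height, at most a constant $\Delta$.

Machines express sequencing, random choice, conditionals, while loops, finite memory, and nested accept/reject blocks. Polynomial time refers to the size of the table and the interface, with $\Delta$ fixed.

We may assume that the relations $\sim_i$ jointly connect $O$. Otherwise we treat each component separately, since no run leaves its component. The *canonical model* has $X=O$, $\mathrm{obs}(o)=o$, uniform $\pi$, and $K_i(o,\cdot)$ uniform on the $\sim_i$-class of $o$. It is a test model.

**Configurations.** A *configuration* $c$ records the control state and the observations of the current and saved traces. Its stack height is $|c|$. Let $C$ be the set of configurations reachable in the canonical model, and let $C_o$ contain those with current observation $o$. The set $C$ has polynomial size and contains every configuration reachable in any system. Put $N=|C|^2+|C|$.

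The machine is *trim* if, in the canonical model, it can halt from every $c\in C$. A machine that is not trim does not halt almost surely in that model.

We describe the table by the following matrices and vectors indexed by $C$.

- $L(c,c')$ is the probability of moving from $c$ to $c'$ by `skip`, `save`, or `commit`. The matrix $S$ is the part of $L$ due to `save`.
- $R(c,c')$ is the probability of moving from $c$ to $c'$ by `restore`.
- $A_i(c,c')$ is the probability, in $c$, of calling $i$ and entering the control state of $c'$. It is zero unless $c,c'$ have the same saved observations and $\sim_i$-related current observations.
- The column vector $b$ gives the probability of `halt`. The row vector $e$ is the indicator of the initial configurations.

**Flow equations.** To each trace $x$ of a system, with $o=\mathrm{obs}(x)$, we attach a matrix $G(x)$ and a row vector $v(x)$. They are the least nonnegative solution of
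$$\begin{aligned}
J(x)&=\big(L+[S\,G(x)]_{=}\big)\big|_{C_o\times C_o},\\
G(x)&=\Big[R+J(x)G(x)+\sum_iA_i\,(K_iG)(x)\Big]_{o,<},\\
v(x)&=\Big[e+v(x)J(x)+\sum_i(K_iv)(x)\,A_i\Big]_o .
\end{aligned}\tag{3}$$
Here $(K_if)(x)=\int f(y)K_i(x,dy)$. The brackets keep the following entries and set the others to zero:

- $[\cdot]_=$ keeps the entries $(c,c')$ with $|c'|=|c|$;
- $[\cdot]_{o,<}$ keeps the entries with $c\in C_o$ and $|c'|<|c|$;
- $[\cdot]_o$ keeps the coordinates in $C_o$.

Write $z(x)=(G(x),v(x))\in[0,\infty]^N$ and $h(x)=v(x)b$. Then (3) has the form
$$z(x)=\Psi_o\big(z(x);K_1z(x),\dots,K_mz(x)\big),$$
where $\Psi_o$ is a polynomial map with nonnegative coefficients. The least solution is the limit of iteration from zero. The equations do not mention $\pi$.

**Lemma 2.** In any system, start at trace $x$ in configuration $c\in C_{\mathrm{obs}(x)}$. Then $G(x)(c,c')$ is the probability that one of the entries now on the stack is restored and that the first such restore leads to $c'$. In a reversible model, $h$ is a density of $\pi P$ with respect to $\pi$.

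The proofs of Lemmas 2–7 are in Appendix A.3.

### 5.2 Layered Systems

In this subsection the machine is trim.

**Definition 6 (Layered System).** A *layered system* is obtained from the canonical system by adding finitely many traces one at a time. For an added trace $x$, each $K_i(x,\cdot)$ is supported on earlier traces and gives positive mass to every canonical trace $o'\sim_i\mathrm{obs}(x)$.

In a layered system, (3) can be solved one trace at a time.

**Lemma 3.** In a layered system, $z$ is finite and each $J(x)$ has spectral radius less than $1$. In polynomial time one can compute the canonical values $z(o)$ and construct arithmetic circuits with division, $\Phi_o$, such that
$$z(x)=\Phi_o(K_1z(x),\dots,K_mz(x))$$
at every added trace $x$ with observation $o$. These evaluations never divide by zero. For an in-place machine, each $\Phi_o$ is affine.

The next two lemmas show that layered systems capture soundness exactly.

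**Lemma 4.** If $h(x)\ne1$ at some trace of a layered system, then there is a test model on the same traces in which the machine halts almost surely and $\pi P\ne\pi$.

**Lemma 5.** If $h\equiv1$ in every layered system, then $h\le1$ in every system.

Let $V_o$ be the set of values $z(x)$ with $\mathrm{obs}(x)=o$, over all layered systems. Let $H_o$ be its affine hull, and put
$$\mathcal A_o=\prod_{i=1}^m\operatorname{aff}\Big(\bigcup_{o'\sim_i o}H_{o'}\Big).$$

The *universal system* $\mathcal U(\tau)$ is built from the canonical system in $N$ rounds. Each round adds one trace for each observation. For an added trace $x$, we make $K_i(x,y)$ proportional to a positive parameter $\tau_{i,x,y}$. Here $y$ ranges over all traces present before that round with $\mathrm{obs}(y)\sim_i\mathrm{obs}(x)$.

**Lemma 6.** Wherever it is defined, $\Phi_o$ maps $\mathcal A_o$ into $H_o$. For some positive $\tau$, the values of $z$ in $\mathcal U(\tau)$ affinely span every $H_o$.

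**Theorem 3.** For a trim machine, the following are equivalent.

1. The machine is sound.
2. $\pi P\le\pi$ in every test model with at most $|O|(N+1)$ traces.
3. $h\equiv1$ in $\mathcal U(\tau)$ for all positive $\tau$.

These conditions are decidable in coRP. For in-place machines they are decidable in deterministic polynomial time.

*Proof.* Condition 1 implies 2, and 2 implies 3 by Lemma 4. Assume 3. Since $h$ is linear in $z$, Lemma 6 gives $h\equiv1$ in every layered system. Lemmas 5 and 2 then give 1.

By Lemma 3, each value $h(x)$ in $\mathcal U(\tau)$ is computed from $\tau$ by a polynomial-size circuit with division. Tracking numerators and denominators separately turns condition 3 into polynomially many identities between division-free integer circuits. Testing whether such a circuit computes the zero polynomial is in coRP [11, 18].

For an in-place machine we compute the spaces $H_o$ directly. By Lemmas 3 and 6, they form the least family of affine spaces that contains the canonical values and is closed under the affine maps $\Phi_o$.

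Keep a list of vectors for each $o$, initially containing $z(o)$. For each $i$ and each listed vector $u$ of some $o'\sim_i o$, evaluate $\Phi_o$ with $u$ in position $i$ and $z(o)$ in all other positions. These tuples affinely span the current space of arguments. Add the result to the list for $o$ if it enlarges the affine hull, and repeat until no addition is possible.

There are at most $N$ additions. Each applies a fixed rational affine map to earlier vectors. Over a common denominator, bit lengths therefore grow by a polynomial amount per addition. Finally, check that $vb=1$ for every listed vector. ∎

### 5.3 Deciding Convergence

For in-place machines, termination needs no separate analysis.

**Lemma 7.** Let $M$ be a trim, sound, in-place machine. In every model, its expected number of steps from $\pi$ is at most a constant that depends only on $M$.

**Theorem 4.** Fix $\Delta$. Call a machine *valid* if it is trim, is sound, and crosses.

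1. A valid machine converges in every connected regular model in which it halts almost surely.
2. An invalid machine fails to converge in some test model with at most $|O|(N+1)$ traces.
3. Validity is decidable in coRP.
4. An in-place machine is convergent if and only if it is valid, and this is decidable in deterministic polynomial time.

*Proof.* Part 1 follows from Theorem 2.

For part 2, a machine that is not trim fails in the canonical model. A trim unsound machine fails in a model supplied by Theorem 3. A machine that does not cross fails in a two-trace model.

Trimness and crossing are reachability questions in graphs of polynomial size, so Theorem 3 gives the complexity claims. Lemma 7 removes the halting hypothesis for in-place machines. ∎

In particular, $M_k$ is convergent exactly when $k$ is odd. For machines that use the stack, Theorem 4 does not decide whether the machine halts almost surely in all models.

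The stack also makes soundness as hard as a standard identity testing problem.

**Theorem 5.** Identity testing for algebraic branching programs over $\mathbb Z$ reduces in deterministic polynomial time to soundness of loop-free machines with two observations and $\Delta=2$.

The proof is in Appendix A.4.

## 6 Related Work

**Programmable inference.** The closest work is that of Handa, Mansinghka, and Rinard [10], from which we take the question and the ideas of reversibility and connectivity. Their metaprograms unfold into one call chosen with fixed probabilities. They allow black boxes without detailed balance. Theorem 1 does too, while Example 3 shows that Theorem 2 cannot.

Lew et al. [14], Atkinson et al. [2], and Pham et al. [17] give type systems or analyses that guarantee correctness properties of composed inference procedures. We know of no earlier characterization or decision procedure for trace-dependent loops that quantifies over all posteriors and black boxes.

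**State-dependent kernel selection.** Tierney [20] treats fixed mixtures and cycles. The condition in Corollary 1 appears as the symmetric decomposition of Scott and Gandy [19], and corrections such as Example 1 appear in Green [7]. Andrieu, Lee, and Livingstone [1] use involutions to justify many samplers with stopping times and delayed rejection. Proving invariance by reversing paths is standard. Theorem 1 adds the converse: every sound in-place metaprogram has such a proof, and the reversed paths are themselves generated by a metaprogram.

**Ergodic theory.** Invariance under first-return maps, used in Example 2, goes back to Kakutani [12]. Neveu [16] studied the random times that preserve the measure of one given dynamical system. The last step of Theorem 2 follows the classical argument for products of projections [9]. Condition 5 of Theorem 1 is an analogue of Kraft's inequality.

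**Verification.** Blang [4] can check invariance and irreducibility on a given small model. Our affine closure follows Karr [13] and Tzeng [21], and the use of random affine combinations resembles random interpretation [8]. The equation for $G$ is a summary equation of the kind used for recursive Markov chains [6]. The new step is the reduction from all reversible models to one layered system of polynomial size.

## 7 Conclusion

Reversibility, applied to entire runs, characterizes soundness of in-place inference metaprograms. For connected regular models, the remaining obstacle to convergence is visible on two traces. These facts and a small-model theorem make convergence decidable for finite-state in-place metaprograms, and for almost surely halting ones with bounded nesting of accept/reject blocks. Deciding termination in the presence of rollback, and handling saved traces that do not follow a stack discipline, remain open.

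## References

1. C. Andrieu, A. Lee, S. Livingstone. A general perspective on the Metropolis–Hastings kernel. arXiv:2012.14881.
2. E. Atkinson, C. Yang, M. Carbin. Verifying handcoded probabilistic inference procedures. arXiv:1805.01863.
3. P. Berti, L. Pratelli, P. Rigo. Trivial intersection of σ-fields and Gibbs sampling. *Ann. Probab.* 36, 2008.
4. A. Bouchard-Côté et al. Blang: Bayesian declarative modelling of general data structures and inference via algorithms based on distribution continua. arXiv:1912.10396.
5. M. Cusumano-Towner, F. Saad, A. Lew, V. Mansinghka. Gen: a general-purpose probabilistic programming system with programmable inference. PLDI 2019.
6. K. Etessami, M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM* 56, 2009.
7. P. Green. Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82, 1995.
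8. S. Gulwani, G. Necula. Discovering affine equalities using random interpretation. POPL 2003.
9. I. Halperin. The product of projection operators. *Acta Sci. Math. (Szeged)* 23, 1962.
10. S. Handa, V. Mansinghka, M. Rinard. Compositional inference metaprogramming with convergence guarantees. arXiv:1907.05451.
11. O. Ibarra, S. Moran. Probabilistic algorithms for deciding equivalence of straight-line programs. *J. ACM* 30, 1983.
12. S. Kakutani. Induced measure preserving transformations. *Proc. Imp. Acad. Tokyo* 19, 1943.
13. M. Karr. Affine relationships among variables of a program. *Acta Informatica* 6, 1976.
14. A. Lew, M. Cusumano-Towner, B. Sherman, M. Carbin, V. Mansinghka. Trace types and denotational semantics for sound programmable inference in probabilistic languages. POPL 2020.
15. V. Mansinghka, U. Schaechtle, S. Handa, A. Radul, Y. Chen, M. Rinard. Probabilistic programming with programmable inference. PLDI 2018.
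16. J. Neveu. Temps d'arrêt d'un système dynamique. *Z. Wahrsch. Verw. Gebiete* 13, 1969.
17. L. Pham, D. Wang, F. Saad, J. Hoffmann. Programmable MCMC with soundly composed guide programs. OOPSLA 2024.
18. J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.
19. J. Scott, A. Gandy. State-dependent kernel selection for conditional sampling of graphs. arXiv:1809.06758.
20. L. Tierney. Markov chains for exploring posterior distributions. *Ann. Statist.* 22, 1994.
21. W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.* 21, 1992.

## A Appendix

### A.1 Reversal

*Proof of Theorem 1.* The implications $2\Rightarrow3\Rightarrow4$ are immediate.

**$1\Rightarrow2$.** Disintegrate $\lambda_i(dx,dy)=\pi(dy)K_i^*(y,dx)$. After modification on a null set, the kernels $K_i^*$ form a model. Along any sequence of calls,
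$$\pi(dx_0)\prod_{k=1}^nK_{i_k}(x_{k-1},dx_k)=\pi(dx_n)\prod_{k=1}^nK^*_{i_k}(x_k,dx_{k-1}).$$
Restrict to paths with history $w$ and $x_n\in B$. Multiply by $p_M(w)=p_{M^\dagger}(\bar w)$ and sum over $w$. If $P^\dagger$ is the kernel of $M^\dagger$ in the reversed model, we obtain
$$\pi P(B)=\int_BP^\dagger(y,X)\,\pi(dy)\le\pi(B).$$

**$4\Rightarrow5$.** Let $\mathcal T$ be a backward tree at $o$, and let $0<\varepsilon<1$. Take $\mathcal T$ as the trace space. The observation of $u$ is its first letter, and $\pi(u)\propto\varepsilon^{-|u|}$. Whenever $u$ and $u'=o'\,i\,u$ belong to $\mathcal T$, set
$$K_i(u,u')=1-\varepsilon,\qquad K_i(u',u)=\varepsilon(1-\varepsilon).$$
Each trace has at most one $i$-child and one $i$-parent, so these entries sum to at most $1-\varepsilon^2$ in each row. Put the remaining mass on the diagonal. The result is a test model.

The direct path from $u$ to the root has history $u$. Hence
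$$\pi(o)\ge\pi P(\{o\})\ge\sum_{u\in\mathcal T}\pi(u)\,p_M(u)\,\big(\varepsilon(1-\varepsilon)\big)^{|u|}=\pi(o)\sum_{u\in\mathcal T}p_M(u)(1-\varepsilon)^{|u|}.$$
Let $\varepsilon\to0$ and take the supremum over $\mathcal T$.

**$5\Rightarrow1$.** Put $s_i(w)=\sup_os(o\,i\,w)$. The subtrees for different $i$ are disjoint and can be chosen independently, so
$$s(w)=p_M(w)+\sum_is_i(w).$$
We define $M^\dagger$ by induction on $|w|$. Let $r(w)$ be the probability that, when shown the observations of $\bar w$, it makes the calls of $\bar w$. We maintain $r(w)\ge s(w)$. Initially $r(o)=1\ge s(o)$.

Suppose $r(w)>0$. After $\bar w$, let $M^\dagger$ halt with probability $p_M(w)/r(w)$ and call $i$ with probability $s_i(w)/r(w)$. Assign any unused probability to `call 1`. Then $r(o\,i\,w)\ge s_i(w)\ge s(o\,i\,w)$, and $p_{M^\dagger}(\bar w)=p_M(w)$.

If $r(w)=0$, then $s(w)=0$, and any choice has the same two properties. ∎

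### A.2 Convergence

We first record a consequence of regularity. Let $D\subseteq X$ be measurable and let $j$ be any subproblem. Then $K_j(x,D)>0$ for almost every $x\in D$. Moreover, there is a function $\rho$, positive almost everywhere on $D$, such that every bounded $u$ satisfies
$$\int_{D\times D}(u(x)+u(y))^2\,d\lambda_j\ge\int_D\rho\,u^2\,d\pi.\tag{4}$$

For a lazy kernel, take $\rho(x)=K_j(x,\{x\})$.

For a positive semidefinite kernel, let $B=\{x\in D:K_j(x,D)=0\}$. Then $\langle1_B,K_j1_B\rangle=0$, so $K_j1_B=0$, and $\pi(B)=0$ by invariance. The left side of (4) equals
$$2\int_Du(x)^2K_j(x,D)\,\pi(dx)+2\langle u1_D,K_j(u1_D)\rangle,$$
so we may take $\rho(x)=K_j(x,D)$.

*Proof of Lemma 1.* Write $X_a=\mathrm{obs}^{-1}(a)$. Fix $i$ and $a\sim_i a'$ with $\lambda_i(X_a\times X_{a'})>0$. Define
$$D=\{x\in X_a:K_i(x,X_{a'})>0\},\qquad D'=\{y\in X_{a'}:K_i(y,X_a)>0\}.$$
By symmetry, $\lambda_i$ restricted to $X_a\times X_{a'}$ is concentrated on $D\times D'$. Its marginals are equivalent to $\pi|_D$ and $\pi|_{D'}$.

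**Transferring a run.** Take any halting run of positive probability from $t_0$ in $T(i,a,a')$. Assign the set $D$ to each occurrence of $t_0$, and $D'$ to each occurrence of $t_1$.

In the given model, consider the event that the input lies in $D$, the same instructions are executed, and every call returns a trace in its assigned set. A call that stayed at the same trace now uses some $K_j$ within $D$ or within $D'$. A call that changed the trace uses $K_i$ between $D$ and $D'$. Each succeeds with positive probability from almost every trace of its source set. The metaprogram sees the same observations in both models, so its choices have the same positive probability.

Let $Y_0,\dots,Y_\ell$ be the successive traces from input to output, omitting calls that are undone by a restore. Let $D_k$ be the set assigned to $Y_k$, and let $j_k$ be the call that produced it. The omitted calls contribute a factor that is positive almost everywhere. On our event, the law of $(Y_k)$ is therefore equivalent to the probability measure
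$$\nu\ \propto\ 1_D(y_0)\,\pi(dy_0)\prod_{k=1}^{\ell}1_{D_k}(y_k)\,K_{j_k}(y_{k-1},dy_k).$$
Under $\nu$ the sequence is Markov. The law of $(Y_{k-1},Y_k)$ is equivalent to $\lambda_{j_k}$ restricted to $D_{k-1}\times D_k$. Also $f_n(Y_0)\approx g_n(Y_\ell)$ under $\nu$.

Define $\varphi_{k,n}(Y_k)=\mathbb E_\nu[f_n(Y_0)\mid Y_k]$. Given $Y_k$, the traces $Y_0$ and $Y_\ell$ are independent, so
$$\mathbb E_\nu\big(f_n(Y_0)-\varphi_{k,n}(Y_k)\big)^2\le\mathbb E_\nu\big(f_n(Y_0)-g_n(Y_\ell)\big)^2\to0.$$
We now suppress the index $n$. We have $\varphi_0=f$ on $D$, $\varphi_\ell\approx g$ on $D_\ell$, and
$$\varphi_{k-1}(x)\approx\varphi_k(y)\quad\text{under }\lambda_{j_k}\text{ on }D_{k-1}\times D_k.\tag{5}$$

**Cancelling steps.** Suppose step $k$ of the two-trace run stayed in place. Then (5) also holds with $x$ and $y$ exchanged. Thus $u=\varphi_{k-1}-\varphi_k$ satisfies $u(x)+u(y)\approx0$. By (4), $\varphi_{k-1}\approx\varphi_k$ on $D_k$.

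We claim, by induction on $k$, that:

- if the two-trace run is at $t_0$ after step $k$, then $\varphi_k\approx f$ on $D$;
- if it is at $t_1$, then $\varphi_k(y)\approx f(x)$ under $\lambda_i$ on $D\times D'$.

Steps that stay in place preserve the claim, as just shown. For a step from $t_0$ to $t_1$, the claim follows from (5). For a step from $t_1$ to $t_0$, symmetry and (5) give $\varphi_k(x)\approx\varphi_{k-1}(y)\approx f(x)$ on $D\times D'$. Taking the first marginal completes the induction.

**Conclusion.** A crossing run ends at $t_1$, so it gives $f(x)\approx g(y)$ under $\lambda_i$ on $X_a\times X_{a'}$. There are countably many pairs $(a,a')$, which proves part 2.

For part 1, take $a=a'$ with $\pi(X_a)>0$. By regularity, $D=D'=X_a$ up to null sets. Modify a crossing run in $T(i,a,a)$ so that every call stays at $t_0$. The observations are unchanged, so the new run has positive probability. It ends at $t_0$, and therefore $f\approx g$ on $X_a$. ∎

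### A.3 Finite-State Metaprograms

A *restored block* is the part of a run from a `save` to a `restore` that pops the same entry. A *local move* is a `skip`, `save`, or `commit`. Any run segment that restores no entry present at its start decomposes uniquely into maximal restored blocks, local moves, and calls.

*Proof of Lemma 2.* Consider the runs described in the statement, stopped at the specified restore. Such a run begins in exactly one of four ways:

1. with that restore;
2. with a call;
3. with a restored block;
4. with a local move that does not open a restored block.

These cases give the terms $R$, $\sum_iA_iK_iG$, $[SG]_=G$, and $LG$ in (3). In the third case the block returns to the same trace $x$, so both factors are evaluated at $x$. The decomposition is unique and its pieces are shorter runs. Iteration from zero therefore counts every finite run exactly once.

In a reversible model, consider the expected number of visits to configuration $c$ with current trace in $dx$, starting from $\pi$. Decompose the run leading to such a visit and examine its last piece.

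The empty run contributes $e$. A local move or restored block multiplies the density by $J(x)$. A call to $i$ changes a measure $v(y)\pi(dy)$ into
$$\int_y\pi(dy)K_i(y,dx)\,[v(y)A_i]_{\mathrm{obs}(x)}=\pi(dx)\,[(K_iv)(x)A_i]_{\mathrm{obs}(x)},$$
by reversibility. Induction on the number of pieces shows that the visit measure has density $v$. The output therefore has density $vb=h$. ∎

*Proof of Lemma 3.* In a layered system, every call returns every allowed observation with positive probability. By trimness, the machine can halt from every state whose configuration lies in $C$. Its execution is a finite Markov chain, so its expected running time from each such state is finite.

The entry $\sum_kJ(x)^k(c,c')$ is the expected number of visits to $c'$, starting from $x$ and $c$, that are reached using only local moves and restored blocks. This is finite, so $J(x)$ has spectral radius less than $1$.

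The canonical values are absorption probabilities and expected visit counts in Markov chains of polynomial size. For $G$, the chain also records the least stack height reached so far. These values can be computed by solving rational linear systems.

At an added trace, the averages $K_iz(x)$ involve only earlier traces. Solve for the columns $c'$ of $G(x)$ in decreasing order of height. The columns of height $k$ satisfy a linear system whose matrix is $\mathrm{Id}-J(x)$ restricted to heights greater than $k$. This matrix involves only columns already computed. Afterwards, solve for $v(x)$ using $\mathrm{Id}-J(x)$.

Since $J(x)$ is nonnegative with spectral radius less than $1$, all principal minors of $\mathrm{Id}-J(x)$ are positive. Gaussian elimination without pivoting therefore gives a fixed circuit $\Phi_o$. For an in-place machine, $G=0$ and $J(x)$ depends only on $o$, so $\Phi_o$ is affine. ∎

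*Proof of Lemma 4.* Let $x_1,\dots,x_n$ be the added traces, in order. Give each canonical trace weight $1$ and give $x_k$ weight $\varepsilon^k$. Let $\pi_\varepsilon$ be the normalized measure.

For distinct $x,y$, set $K_i^\varepsilon(x,y)=(1-\sqrt\varepsilon)K_i(x,y)$ if both are canonical or if $x$ was added after $y$. In the latter case, define $K_i^\varepsilon(y,x)$ by detailed balance. It is at most $\varepsilon$.

The off-diagonal entries in each row sum to at most $1-\sqrt\varepsilon+n\varepsilon$, which is less than $1$ for small $\varepsilon$. Put the remaining mass on the diagonal. This gives a test model, and $K_i^\varepsilon\to K_i$ as $\varepsilon\to0$. Every allowed observation still has positive probability, so the machine halts almost surely.

We show that $h^\varepsilon\to h$. The entries of $G^\varepsilon$ are absorption probabilities of a finite chain that is absorbing at $\varepsilon=0$. Hence $G^\varepsilon\to G$.

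Collect the equations for $v^\varepsilon$ into one linear system
$$\mathbf v^\varepsilon=\mathbf e+\mathbf v^\varepsilon W^\varepsilon,$$
indexed by pairs $(x,c)$ with $c\in C_{\mathrm{obs}(x)}$. Then $W^\varepsilon\to W^0$. The matrix $W^0$ is block triangular. Its diagonal blocks are the matrices $J(x_k)$ and one block $W_O$ for the canonical model.

The canonical vector $\mathbf v=\sum_j\mathbf eW_O^j$ is finite. It is strictly positive because every configuration in $C$ is reachable. Since $\mathbf vW_O^k=\sum_{j\ge k}\mathbf eW_O^j\to0$, the block $W_O$ has spectral radius less than $1$. With Lemma 3, the same holds for $W^0$. Continuity of matrix inversion now gives $h^\varepsilon\to h$.

Thus $h^\varepsilon(x)\ne1$ for small $\varepsilon$. By Lemma 2, $\pi_\varepsilon P\ne\pi_\varepsilon$. ∎

*Proof of Lemma 5.* Fix a system and $0<\delta<1$. Put $z_0=0$ and
$$z_{n+1}(x)=\Psi_{\mathrm{obs}(x)}\big(z_n(x);(1-\delta)K_1z_n(x),\dots,(1-\delta)K_mz_n(x)\big).$$
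Each $z_n$ is bounded and measurable, and the sequence is nondecreasing. We claim that $z_n(x)$ is dominated coordinatewise by an element of $V_{\mathrm{obs}(x)}$. This holds for $n=0$.

Assume the claim for $n$, and fix $x$ with observation $o$. The vectors dominated by a finite convex combination of elements of $\bigcup_{o'\sim_i o}V_{o'}$ form a convex set. In finite dimensions, the mean of a bounded random vector taking values in a convex set belongs to that set. Hence $K_iz_n(x)$ is dominated by such a combination, for each $i$.

Merge the finitely many layered systems that realize these combinations, identifying their canonical parts. This leaves their values of $z$ unchanged. Add a trace $x'$ with observation $o$. Let $K_i(x',\cdot)$ be $1-\delta$ times the weights of the $i$th combination, plus $\delta$ times the canonical row $K_i(o,\cdot)$. The result is layered, and
$$K_iz(x')\ge(1-\delta)K_iz_k(x)\qquad\text{for all }k\le n.$$
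Since $\Psi_o$ is monotone, induction on $k$ gives $z_k(x)\le z(x')$ for all $k\le n+1$. This proves the claim.

By hypothesis, the second component $v_n$ of $z_n$ satisfies $v_n(x)b\le1$. Let $\delta\to0$ and then $n\to\infty$. Monotone convergence gives $h(x)\le1$. ∎

*Proof of Lemma 6.* Choose the parameters one round at a time. Let $H'_o$ be the affine hull of the values obtained so far at observation $o$. Define $\mathcal A'_o$ from these spaces as $\mathcal A_o$ is defined from the spaces $H_o$. For the next trace with observation $o$, choose parameters that put its value outside $H'_o$ whenever this is possible.

Suppose that in some round this is impossible for every $o$. As the new parameters range over positive values, the $i$th argument of $\Phi_o$ ranges over the relative interior of the convex hull of the eligible earlier values. The arguments can be chosen independently. Thus $\Phi_o$ maps a nonempty open subset of $\mathcal A'_o$ into $H'_o$. Since $\Phi_o$ is rational, it maps all of $\mathcal A'_o$ into $H'_o$ wherever it is defined.

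Otherwise, every one of the $N$ rounds increases $\sum_o\dim H'_o$. Values at observation $o$, and outputs of $\Phi_o$, lie in a coordinate space of dimension $|C_o|(|C|+1)$. These dimensions sum to $N$. Each final $H'_o$ is then its entire coordinate space, and the same closure property holds.

In either case, induction along any layered system gives $V_o\subseteq H'_o$. Therefore $H'_o=H_o$, which proves both claims. ∎

*Proof of Lemma 7.* By Theorem 1, $M$ has a reversal $M^\dagger$. For each $c\in C$, fix a finite path of machine transitions from $c$ to termination. Let $w_c$ be its history, and let $q_c>0$ be the product of the table probabilities along it.

For a history $u$ ending in the observation of $c$, let $n(u,c)$ be the expected number of visits to $c$ after exactly the calls of $u$, when $M$ is shown the observations of $u$. Write $uw_c$ for the concatenation that identifies the shared observation. Following the fixed path from visits at different times gives distinct complete runs, so
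$$p_M(uw_c)\ge q_c\,n(u,c).$$

Let $\beta_y(u)$ be the probability that the reversed kernels $K_i^*$, started at $y$ and applied in the order given by $\bar u$, produce the observations of $\bar u$. By the path identity in Appendix A.1, the expected number of visits to $c$ is
$$\int\sum_un(u,c)\beta_y(u)\,\pi(dy)\le\frac1{q_c}\int\sum_up_{M^\dagger}(\bar w_c\bar u)\,\beta_y(u)\,\pi(dy).$$
The inner sum on the right is at most $1$. It is the probability that $M^\dagger$, when shown the observations of $\bar w_c$, makes the calls of $\bar w_c$ and then halts while running with the reversed kernels from $y$.

The expected number of steps is therefore at most $\sum_{c\in C}1/q_c$. ∎

### A.4 Identity Testing

*Proof of Theorem 5.* An algebraic branching program is a layered acyclic graph whose edges are labelled by integers or by variables $\theta_1,\dots,\theta_n$. It computes the sum $F$, over all paths from source to sink, of the products of their labels.

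By tracking signs, write $F=F_+-F_-$, where $F_\pm$ are computed by programs of equal length whose constants are nonnegative. Multiplying by $\theta_1$, we may assume $F_\pm(0)=0$.

Take $O=\{0,1\}$ and subproblems $0,1,\dots,n$, with $0\sim_j1$ for all $j$. Put $\theta_j(x)=K_j(x,\mathrm{obs}^{-1}(1))$. The sequence `save; call j; restore` tosses a coin of bias $\theta_j(x)$ and leaves the trace unchanged.

Let $B\ge1$ bound all out-degrees and constants in both programs. Simulate a walk that selects each outgoing edge with probability $1/B$ and then survives with probability equal to the label divided by $B$. In all other cases the walk fails. It reaches the sink with probability $\kappa F_\pm(\theta(x))$, for a common constant $\kappa>0$. A machine of polynomial size can therefore toss coins of biases
$$\gamma_\pm(x)=\tfrac12\big(1+\kappa F_\pm(\theta(x))\big).$$

Our machine tosses the $\gamma_+$ coin at its input $x$. It then saves, calls subproblem $0$ to obtain $y$, and tosses the $\gamma_-$ coin at $y$. It commits if both coins show heads, restores otherwise, and halts. It is loop-free and has stack height at most $2$. Its measure of accepted moves is $\gamma_+(x)\gamma_-(y)\lambda_0(dx,dy)$.

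If $F=0$, this measure is symmetric in every reversible model, so the machine is sound.

If $F\ne0$, choose $\theta\in(0,1)^n$ with $F(\theta)\ne0$. Take three equally likely traces $x,y,r$ with observations $0,0,1$. Let $K_0$ resample uniformly within $\{x,y\}$ and fix $r$. For $j\ge1$, let $K_j$ exchange $x$ and $r$ with probability $\theta_j$ and fix $y$. This is a test model, with $\theta(x)=\theta$ and $\theta(y)=0$.

The flow from $x$ to $y$ is $\gamma_+(x)/12$, and the flow from $y$ to $x$ is $\gamma_-(x)/12$. These differ, and no mass enters or leaves $r$. The machine always halts and $\pi P\ne\pi$, so it is unsound. ∎
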